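\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}^*}
\newcommand{\ls}{{\ell^*}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dcon}{\xrightarrow[n\to\infty]{\mathcal D}}
\newcommand{\pcon}{\xrightarrow[n\to\infty]{\mathrm P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{Sharp conditions for testing epidemic change with the residuals of an autoregressive process}}
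\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weighted increment statistics built on the least squares residuals of an autoregression of any fixed order, whose coefficients depend arbitrarily on the sample size $n$. Under no change, the Brownian limit holds as soon as $n$ times the distance from the characteristic roots to the point $1$ tends to infinity, and this condition cannot be dropped. The Fr\'echet limit holds with no condition on the coefficients. Explosive, complex and multiple roots are allowed. For nonexplosive models and a positive weight exponent $\al$ in the Brownian range, the statistic is consistent against an epidemic of height $a_n$ and length $\ls$ if and only if $|a_n|\ls^{1-\al}n^{\al-1/2}\to\infty$, exactly as if the innovations were observed. This criterion fails for $\al=0$ and in part of the Fr\'echet range. A three-block version of the statistic repairs both failures.
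\end{abstract}

\section{Introduction}

An epidemic change is a shift of the mean that lasts for an unknown interval of time and then disappears. Tests for such a change go back to Levin and Kline \cite{LK}. Ra\v{c}kauskas and Suquet \cite{RSa} showed that short epidemics become detectable when the sum over each window is divided by a power of the window length. If the shift affects the innovations of a time series, the statistic has to be computed from residuals. We ask when this substitution preserves the limit law and the consistency of the test.

Fix $d\ge1$ and let
\begin{equation}\label{model}
y_{n,k}=\sum_{j=1}^d\phi_{n,j}y_{n,k-j}+\e_k+a_n\ind_{\I}(k),\quad 1\le k\le n,\qquad y_{n,k}=0\ \text{ for }k\le0 .
\end{equation}
The vector $\phi_n\in\R^d$, the number $a_n$ and the interval $\I=(k^*,k^*+\ls]\subset[1,n]$ are deterministic, unknown, and may depend on $n$. \emph{Throughout, the $\e_k$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.} We test $H_0: a_n=0$ against $H_A: a_n\ne0$. Omitting the index $n$ from the roots, write
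\[
A(z)=1-\sum_{j=1}^d\phi_{n,j}z^j=\prod_{i=1}^d(1-\rho_iz),\qquad \gamma_n=n\min_{i}|1-\rho_i| .
\]

For $x\in\R^n$ and an integer interval $J\subset[1,n]$, put $x(J)=\sum_{k\in J}x_k$, and let $\bar x$ be the mean of $x$. For $0\le\al\le1$ define the seminorms
\[
N_\al(x)=\max_J|J|^{-\al}|x(J)|,\qquad T_{\al,n}(x)=\max_J|J|^{-\al}\big|x(J)-|J|\bar x\big| .
\]
The test statistic is $\wh T_{\al,n}=T_{\al,n}(\wh\e)$, where $\wh\e$ is the residual vector of the least squares regression of $y_{n,k}$ on $y_{n,k-1},\dots,y_{n,k-d}$, $1\le k\le n$.

\begin{definition}
Let $p\ge2$ and $\al_p=1/2-1/p$. We distinguish two cases.
\begin{itemize}
\item[(B)] $0\le\al\le\al_p$ and $t^p\PP(|\e_1|>t)\to0$ as $t\to\infty$. Then $\nu_n:=n^{1/2-\al}$.
\item[(F)] $\al_p<\al\le1$, and $\PP(\e_1>t)\sim qL(t)t^{-p}$, $\PP(\e_1\le-t)\sim(1-q)L(t)t^{-p}$ with $0<q<1$ and $L$ slowly varying. Then $\nu_n:=b_n=\inf\{t:\PP(|\e_1|\le t)\ge1-1/n\}$, which varies regularly with index $1/p$.
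\end{itemize}
\end{definition}

We use two known limit theorems. Let $\mathrm H^o_\al$ be the closure of the smooth functions on $[0,1]$ vanishing at $0$ for the norm $\|w\|_{(\al)}=\sup_{s\neq t}|w_t-w_s|/|t-s|^\al$. In case (B), the polygonal partial sum process of the $\e_k$, divided by $\sigma\sqrt n$, converges in distribution in $\mathrm H^o_\al$ to a standard Brownian motion $W$ (see \cite{RSb}; for $\al=0$ this is Donsker's theorem). In case (F), $\PP(N_\al(\e)\le b_nx)\to\exp(-x^{-p})$ for $x>0$ \cite[Theorem 1.1]{MR}. In both cases,
\begin{equation}\label{tight}
N_\al(\e)=O_P(\nu_n).
\end{equation}

Our starting point is the work of Markevi\v{c}i\=ut\.e, Ra\v{c}kauskas and Suquet \cite{MRS}.\footnote{Their displayed definition omits the windows that start at $1$, although their identification of the statistic with a H\"older norm includes them. We include them. Under $H_0$ the two versions differ by at most $|\wh\e_1-\bar{\wh\e}|=O_P(1)$.} They take $d=1$, with $\phi_n$ either constant in $(-1,1)$ or tending to $1$ from below. They obtain the null limit of $\wh T_{\al,n}$ in case (B) when $\gamma_n$ grows at least like a power of $n$, and in case (F) when $\gamma_n\to\infty$. Their consistency proofs need $\wh\phi_n-\phi_n=o_P(1-\phi_n)$ under $H_A$. They verify this when $a_n^2\ls=o(\gamma_n)$, $\liminf k^*/n>0$, and $\gamma_n$ is monotone or regularly varying. Large epidemics are thus excluded.

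H\"olderian limit theorems for AR(1) residuals are also given by Ra\v{c}kauskas and Rasten\.e \cite{RR} for a fixed coefficient, and by Markevi\v{c}i\=ut\.e \cite{M} in the nearly nonstationary case. For fixed coefficients and unweighted residual processes, the special role of the root $1$ is known from Shin \cite{Shin} and Ling \cite{Ling}. Uniform inference on the coefficients themselves is studied in \cite{Mik,HD}. Vogelsang \cite{V} discusses how estimating the dynamics can destroy the power of tests for a mean shift.

We improve the theorems of \cite{MRS} as follows, for every order $d$.
\begin{itemize}
\item The Brownian limit needs only $\gamma_n\to\infty$, whatever the moduli and multiplicities of the roots. For $d=1$ and $n(1-\phi_n)\to c\in(0,\infty)$, we prove that the limit law is a different one (Theorem~\ref{thB}).
\item The Fr\'echet limit holds uniformly over $\phi_n\in\R^d$ (Theorem~\ref{thF}).
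\item For nonexplosive models, unit roots included, and $0<\al\le\al_p$, we find a necessary and sufficient condition for consistency. It involves neither $\phi_n$ nor the accuracy of its estimator (Theorem~\ref{thC}). For the other exponents, a modified statistic is consistent under the analogous condition (Theorem~\ref{thM}).
\end{itemize}
Section 2 deals with $H_0$ and Section 3 with $H_A$. The longer arguments are in the appendices.

\paragraph{Notation.} Unless stated otherwise, sequences are indexed by $j\ge1$ and extended by zero to $j\le0$. We write $\ip{\cdot}{\cdot}_J$ and $\|\cdot\|_J$ for the Euclidean product and norm on $J$, and drop $J$ when $J=[1,n]$. The $\ell^1$ and maximum norms on $[1,n]$ are $|\cdot|_1$ and $|\cdot|_\infty$. An inequality with a factor $O_P(1)$ holds \emph{uniformly} in a parameter if a single variable $\xi_n\in[0,\infty]$, with $\lim_{L\to\infty}\limsup_n\PP(\xi_n>L)=0$, serves for all its values. Random values of the parameter are then allowed.

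Put $(f*x)_k=\sum_{j=1}^{k-1}f_jx_{k-j}$ and $(Sf)_j=f_{j+1}$. Let $\F$ be the $d$-dimensional space of real sequences with $\prod_i(S-\rho_i)f=0$ on $j\geq1$. Equivalently, $\sum_jf_jz^j=Q(z)/A(z)$ with $Q(0)=0$ and $\deg Q\le d$. Set
\[
s=a_n\ind_{\I},\qquad u=\e+s .
\]
The residual vector of a trial coefficient $\psi\in\R^d$ is $u-f*u$, where $f\in\F$ corresponds to $Q(z)=\sum_j(\psi_j-\phi_{n,j})z^j$. Hence $\wh\e=u-\wh f*u$, where $\wh f*u$ is the orthogonal projection of $u$ on $\{f*u:f\in\F\}$.

The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{elem}
T_{\al,n}\le2N_\al,\qquad N_\al(f*x)\le|f|_1N_\al(x),\qquad N_\al(x)\le\|x\|^{1-2\beta}N_0(x)^{2\beta},
\end{equation}
where from now on $\beta=\max(1/2-\al,0)$.

\section{Limit behavior of the statistics under the null hypothesis}

Both limit theorems rest on one comparison between residuals and innovations, proved in Appendix A. It needs no moment beyond the second. Let $\tau_n=\min(n,1+n/\gamma_n)$.

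\begin{lemma}\label{key}
Under $H_0$, for every sequence $(\phi_n)$ in $\R^d$ and every $\al\in[0,1]$,
\[
\|\wh\e-\e\|=O_P(1)\qquad\text{and}\qquad T_{\al,n}(\wh\e-\e)=O_P(\tau_n^{\beta}).
\]
\end{lemma}

\begin{theorem}\label{thB}
Assume $H_0$ and case \textup{(B)}.
\begin{enumerate}[a)]
\item If $\gamma_n\to\infty$, then
\begin{equation}\label{limB}
\sigma^{-1}n^{\al-1/2}\wh T_{\al,n}\dcon T_{\al,\infty}(W):=\sup_{0<h<1}h^{-\al}\sup_{0\le t\le1-h}|W_{t+h}-W_t-hW_1| .
\end{equation}
\item If $d=1$ and $\liminf n(1-\phi_n)>0$, then \eqref{limB} holds only if $\gamma_n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The H\"older norm of a polygonal line is attained at two vertices. So, as in \cite{MRS}, the invariance principle gives \eqref{limB} with $T_{\al,n}(\e)$ in place of $\wh T_{\al,n}$. If $\gamma_n\to\infty$, then $\tau_n=o(n)$. As $\al<1/2$, Lemma~\ref{key} gives $\wh T_{\al,n}-T_{\al,n}(\e)=o_P(n^{1/2-\al})$, which proves a). Part b) is proved in Appendix B.
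\end{proof}

We make no necessity claim outside the setting of part b).

\begin{theorem}\label{thF}
Assume $H_0$ and case \textup{(F)}. Then for every $x>0$,
\[
\sup_{\phi_n\in\R^d}\big|\PP(\wh T_{\al,n}\le b_nx)-\exp(-x^{-p})\big|\xrightarrow[n\to\infty]{}0 .
\]
\end{theorem}

\begin{proof}
It suffices to treat an arbitrary sequence $(\phi_n)$. By Lemma~\ref{key},
\[
|\wh T_{\al,n}-N_\al(\e)|\le T_{\al,n}(\wh\e-\e)+n^{1-\al}|\bar\e|=O_P(n^\beta).
\]
This is $o_P(b_n)$ because $\beta<1/p$, and the result follows from \cite{MR}.
\end{proof}

\section{Consistency of the statistics}

In this section we assume that, for some constant $C_0$,
\begin{equation}\label{nonexp}
\max_i|\rho_i|\le1+C_0/n .
\end{equation}
No condition is put on $\gamma_n$. Under $H_A$ we also assume that the epidemic occupies at most half of the sample and is not confined to the first $d$ observations:
\begin{equation}\label{epi}
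1\le\ls\le n/2,\qquad k^*+\ls>d .
\end{equation}
Define
\[
\lambda_n=|a_n|\ls^{1-\al}/\nu_n .
\]
Since $\lambda_n/2\le T_{\al,n}(s)/\nu_n\le2\lambda_n$, the unobservable statistic $T_{\al,n}(u)/\nu_n$ tends to infinity in probability if and only if $\lambda_n\to\infty$. This is our benchmark.

A strong epidemic makes the least squares estimator inconsistent, so we cannot treat $\wh f$ as a small perturbation. We use instead the fact that the fitted filter is causal, so it needs time to cancel the epidemic. For $f\in\F$ put
\[
g_f=s-f*s,\qquad r_f=g_f-f*\e .
\]
The residual vector associated with $f$ is $\e+r_f$. The next two lemmas are proved in Appendix C.

\begin{lemma}\label{L1}
Let $\al\in[0,1]$. The following bounds hold uniformly in $f\in\F$ and $c\in\R$.
\begin{enumerate}[a)]
\item Under either hypothesis, for deterministic intervals $J$ with $|J|\ge n/4$,
\[
\sqrt n\|f\|+|\ip{r_f-c\ind}{\e}_J|\le O_P(1)\|r_f-c\ind\|_J .
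\]
\item Under $H_A$, $|r_f(\I)|\le O_P(1)\ls^{\al}T_{\al,n}(r_f)$. Moreover, for deterministic $m=m_n\in[1,\ls]$,
\begin{equation}\label{onset}
|a_n|m^{1-\al}\big(1-\sqrt{m-1}\,\|f\|\big)\le O_P(1)\,T_{\al,n}(r_f).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
If $|a_n|\ls=O(\sqrt n)$, then $|\wh f|_1=O_P(1)$.
\end{lemma}

\begin{theorem}\label{thC}
Assume $H_A$, \eqref{nonexp}, \eqref{epi} and case \textup{(B)} with $\al>0$. Then
\[
n^{\al-1/2}\wh T_{\al,n}\pcon\infty\quad\text{if and only if}\quad n^{\al-1/2}|a_n|\ls^{1-\al}\to\infty .
\]
\end{theorem}

\begin{proof}
Suppose $\lambda_n\to\infty$. Put $r=r_{\wh f}=\wh\e-\e$ and $X_n=T_{\al,n}(r)/\nu_n$. By \eqref{tight} it is enough to show that $X_n\to\infty$ in probability. The vector $\wh\e=\e+r$ is orthogonal to $\wh f*u=s-r$, so
\[
\|r\|^2=a_nr(\I)+a_n\e(\I)-\ip r\e .
\]
Lemma~\ref{L1} then gives
\[
n\|\wh f\|^2\le O_P(1)\|r\|^2\le O_P(1)\big(1+|a_n|\sqrt{\ls}+|a_n|\ls^\al\nu_nX_n\big).
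\]
Both $|a_n|\sqrt\ls=\lambda_n(n/\ls)^{1/2-\al}$ and $|a_n|\ls^\al\nu_n=\lambda_n(n/\ls)^{1-2\al}$ are at most $\lambda_nn/\ls$. Hence
\[
\ls\|\wh f\|^2\le O_P(1)\lambda_n(1+X_n).
\]
Take $m=\lceil\ls\lambda_n^{-1-\al}\rceil$. Then
\[
(m-1)\|\wh f\|^2\le O_P(1)\lambda_n^{-\al}(1+X_n),\qquad |a_n|m^{1-\al}\ge\nu_n\lambda_n^{\al^2}.
\]
Fix $L$. On $\{X_n\le L\}$, inequality \eqref{onset} yields $\lambda_n^{\al^2}(1-o_P(1))\le O_P(1)$. Since $\al>0$, this forces $\PP(X_n\le L)\to0$.

Conversely, suppose that $\lambda_n$ is bounded along a subsequence. There $|a_n|\ls\le\lambda_n\sqrt n=O(\sqrt n)$, so Lemma~\ref{L2}, \eqref{tight} and \eqref{elem} give
\[
\wh T_{\al,n}\le2(1+|\wh f|_1)\big(N_\al(\e)+\lambda_n\nu_n\big)=O_P(\nu_n).\qedhere
\]
\end{proof}

For example, let $a_n$ be constant and $\kappa=(1-2\al)/(2-2\al)$. The explicit conditions of \cite{MRS} require $n^\kappa\ll\ls\ll\gamma_n$, an empty range when $\gamma_n=O(n^\kappa)$. The exact condition is $\ls\gg n^\kappa$.

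Some restriction like \eqref{nonexp} is needed. Take $d=1$, $\phi_n=a_n=n$ and $\I=\{n\}$. The regressor is the same as under $H_0$ and makes an angle $O_P(1/n)$ with the last coordinate axis. So the epidemic moves $\wh\e$ by only $O_P(1)$, although $\lambda_n\to\infty$. The restriction on $\al$ cannot be removed either.

\begin{proposition}
Assume case \textup{(B)} with $\al=0$, or case \textup{(F)} with $2\al_p<\al<1$. Let $d=1$, $\phi_n=0$, $a_n=\nu_n$ and $\ls=\lfloor n/2\rfloor$. Then $\lambda_n\to\infty$, but $\wh T_{\al,n}=O_P(\nu_n)$.
\end{proposition}

\begin{proof}
Clearly $\lambda_n=\ls^{1-\al}\to\infty$. For $d=1$ the least squares estimator satisfies
\begin{equation}\label{ident}
1-\wh\phi_n=\frac{\sum_{k=1}^n(y_{n,k}-y_{n,k-1})^2-y_{n,n}^2}{2\sum_{k=1}^ny_{n,k-1}^2}.
\end{equation}
Here $y_{n,k}=u_k$, $\nu_n\to\infty$ and $\nu_n=O(\sqrt n)$. The numerator is $O_P(n)$ and the denominator is $n\nu_n^2(1+o_P(1))$. As $\wh\e_k=u_k-u_{k-1}+(1-\wh\phi_n)u_{k-1}$ and $|\e|_\infty\le N_\al(\e)$,
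\[
N_\al(\wh\e)\le2|u|_\infty+O_P(\nu_n^{-2})N_\al(u)=O_P(\nu_n+n^{1-\al}/\nu_n).
\]
In both cases $n^{1-\al}=O(\nu_n^2)$.
\end{proof}

To cover all exponents, split $[1,n]$ into three intervals $J_1,J_2,J_3$ whose lengths differ by at most one. Using only $k\in J_i$, regress $y_{n,k}$ on its $d$ lags \emph{and a constant}. Let $R_i$ be the residual sum of squares and $\psi^i\in\R^d$ the fitted lag coefficients. Put $\wt\e^{\,i}_k=y_{n,k}-\sum_j\psi^i_jy_{n,k-j}$ for all $1\le k\le n$, and
\[
\wt T_{\al,n}=\max_{i\le3}T_{\al,n}(\wt\e^{\,i}),\qquad \wt\sigma_n^2=\min_{i\le3}R_i/|J_i| .
\]

\begin{theorem}\label{thM}
Assume \eqref{nonexp} and either of the cases \textup{(B)}, \textup{(F)}.
\begin{enumerate}[a)]
\item Under $H_0$, $\wt T_{\al,n}=T_{\al,n}(\e)+O_P(\tau_n^\beta)$. So $\wt T_{\al,n}$ satisfies \eqref{limB} in case \textup{(B)} if $\gamma_n\to\infty$, and has the Fr\'echet limit in case \textup{(F)}.
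\item Under $H_A$ and \eqref{epi}, $\lambda_n\to\infty$ implies $\wt T_{\al,n}/\nu_n\to\infty$ in probability.
\item Under either hypothesis, $\wt\sigma_n^2\to\sigma^2$ in probability.
\end{enumerate}
\end{theorem}

By c), Theorems~\ref{thC} and \ref{thM} remain valid when $\sigma$ is unknown and the statistics are standardized by $\wt\sigma_n$.

\begin{proof}
Write $\wt\e^{\,i}=\e+r_{f^i}$ and $x^i=r_{f^i}-c_i\ind$, where $c_i$ is the fitted constant. By Lemma~\ref{L1}a),
\[
R_i=\|\e+x^i\|_{J_i}^2\ge\|\e\|_{J_i}^2+\|x^i\|_{J_i}^2-O_P(1)\|x^i\|_{J_i}\ge\|\e\|^2_{J_i}-O_P(1).
\]
The vector $s$ has at most two jumps, so it is constant on at least one block. On any such block $R_i\le\|\e\|_{J_i}^2$. This proves c). It also shows that $\|x^i\|_{J_i}=O_P(1)$ for such a block, whence $\|f^i\|=O_P(n^{-1/2})$.

Under $H_0$ this applies to all three blocks. Then $\|f^i*\e\|=O_P(1)$ by \eqref{upper} below, and a) follows from Lemma~\ref{sums}, $N_0(\e)=O_P(\sqrt n)$ and \eqref{elem}.

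For b), take a block on which $s$ is constant and apply \eqref{onset} with $m=\lceil\ls\lambda_n^{-1/2}\rceil$. Since $(m-1)\|f^i\|^2=o_P(1)$ and $|a_n|m^{1-\al}\ge\nu_n\lambda_n^{1/2}$, we get $T_{\al,n}(r_{f^i})/\nu_n\to\infty$ in probability. Now use \eqref{tight}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{key}}

In all the appendices we take $\sigma=1$, which is no loss by scaling. Constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection{Auxiliary inequalities}

Let $\Lambda$ be a random linear map from a deterministic Euclidean space of dimension $q$ to a normed space. Expansion in an orthonormal basis gives
\begin{equation}\label{basis}
\E\sup_{|f|\le1}|\Lambda f|^2\le q\sup_{|f|\le1}\E|\Lambda f|^2 .
\end{equation}
For deterministic $f$ we have $\E(f*\e)_k^2\le\|f\|^2$. Orthogonality of martingale differences gives $\E\ip{f*\e}\e_J^2=\E\|f*\e\|_J^2$. So, uniformly over $f,g$ in deterministic spaces of bounded dimension,
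\begin{equation}\label{upper}
\|f*\e\|+|\ip{f*\e}\e_J|\le O_P(1)\sqrt n\|f\|,\qquad|\ip g\e_J|\le O_P(1)\|g\|_J .
\end{equation}

For lower bounds we start from a concentration inequality of Esseen type.

\begin{lemma}\label{ball}
For vectors $z,F_1,\dots,F_t$ in a Euclidean space and $\eta>0$,
\[
\PP\Big(\Big|z+\sum_i\e_iF_i\Big|\le\eta\Big)\le3\eta\Big(\sum_i|F_i|^2\Big)^{-1/2}+C\eta^{-4}\sum_i|F_i|^4,
\]
where $C$ depends only on the law of $\e_1$.
\end{lemma}

\begin{proof}
The characteristic function $\chi$ of $\e_1$ satisfies $|\chi(x)|\le e^{-x^2/4}$ on some interval $|x|\le x_0$. Let $\xi$ be a standard Gaussian vector and $F$ the matrix with columns $F_i$. The probability is at most $e^{1/2}$ times
\begin{align*}
\E e^{-|z+\sum\e_iF_i|^2/2\eta^2}&\le\E\prod_i|\chi(\ip\xi{F_i}/\eta)|\\
&\le\det\big(\mathrm{Id}+FF^\top/2\eta^2\big)^{-1/2}+\sum_i\PP(|\ip\xi{F_i}|>x_0\eta).
\end{align*}
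The determinant is at least $\sum|F_i|^2/2\eta^2$. The last sum is at most $3(x_0\eta)^{-4}\sum|F_i|^4$.
\end{proof}

Call a sequence of deterministic subspaces $\mathcal H\subset\R^n$ of bounded dimension \emph{regular} if, for each $\eta\in(0,1)$, there is $C_\eta$ such that $\|f\|\le C_\eta\|f\|_{[1,\eta n]}$ for all large $n$ and all $f\in\mathcal H$. Write $x^{[m]}_j=x_j+\dots+x_{j-m+1}$ for moving sums.

\begin{lemma}\label{regular}
Under \eqref{nonexp}, the spaces $\{f^{[m]}:f\in\F\}$, restricted to $[1,n]$, are regular for any choice of $m=m_n\in[1,n]$. In particular $\F$ is regular.
\end{lemma}

\begin{proof}
Suppose that $\prod_{i=1}^q(S-\varrho_i)$ annihilates $(x_j)_{j>j_0}$, where $q\le d+1$ and $|\varrho_i|\le1+C/n$. Then so does its multiple $\prod_i(S^t-\varrho_i^t)$, whose coefficients are bounded for $t\le n$. Hence
\begin{equation}\label{extra}
|x_{j+qt}|\le C\sum_{i=0}^{q-1}|x_{j+it}|,\qquad j>j_0,\quad1\le t\le n .
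\end{equation}
If $j_0\le\eta n/2$, take $t=\lfloor\eta n/2q\rfloor$. A bounded number of iterations gives $\|x\|\le C_\eta\|x\|_{[1,\eta n]}$. This applies to $f^{[m]}$, with $j_0=m$, when $m\le\eta n/2$. It also applies to $F_j=f_1+\dots+f_j$, with $j_0=0$ and the additional root $1$. So for $m>\eta n/2$,
\[
\|f^{[m]}\|\le2\|F\|\le2C_{\eta/2}\|F\|_{[1,\eta n/2]}=2C_{\eta/2}\|f^{[m]}\|_{[1,\eta n/2]}.\qedhere
\]
\end{proof}

The next proof combines small ball estimates on blocks with a net, in the spirit of \cite{SMTJR}.

\begin{lemma}\label{lower}
Let $\mathcal H$ be regular, let $D\subset\R^n$ be deterministic subspaces of bounded dimension, and let $J$ be deterministic intervals with $|J|\ge n/4$. Uniformly in $f\in\mathcal H$ and $g\in D$, the vector $x=f*\e+g$ satisfies
\[
\sqrt n\|f\|+|\ip x\e_J|\le O_P(1)\|x\|_J .
\]
\end{lemma}

\begin{proof}
Let $q$ bound $\dim\mathcal H+\dim D$, and choose in $J$ a family of $q+1$ disjoint blocks of length $t=\lfloor|J|/(q+1)\rfloor$. Fix $f,g$ with $\sqrt n\|f\|=1$. Given the innovations preceding a block, the restriction of $x$ to that block has the form treated in Lemma~\ref{ball}, with
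\[
\sum_i|F_i|^2=\sum_{j<t}(t-j)f_j^2\ge\frac t2\|f\|^2_{[1,t/2]}\ge c,\qquad\sum_i|F_i|^4\le\frac1n .
\]
Successive conditioning gives $\PP(\|x\|_J\le3\eta)\le(C\eta+C\eta^{-4}/n)^{q+1}$.

Let $\Omega_L$ be the event that $\|f*\e\|\le L\sqrt n\|f\|$ for all $f\in\mathcal H$. On $\Omega_L$, if $\sqrt n\|f\|=1$ and $\|x\|_J<\eta<1$, then $\|g\|_J\le L+1$. Take an $\eta/L$-net of the sphere $\{\sqrt n\|f\|=1\}$ for the norm $\sqrt n\|\cdot\|$, and an $\eta$-net of $\{g\in D:\|g\|_J\le L+1\}$ for $\|\cdot\|_J$. This gives at most $C_L\eta^{-q}$ pairs, so
\[
\limsup_n\PP\Big(\Omega_L,\ \inf_{\sqrt n\|f\|=1,\ g\in D}\|x\|_J<\eta\Big)\le C_L\eta^{-q}(C\eta)^{q+1}.
\]
Let $\eta\to0$ and then $L\to\infty$, using \eqref{upper}. We obtain $\sqrt n\|f\|\le O_P(1)\|x\|_J$. Consequently $\|g\|_J\le\|x\|_J+\|f*\e\|\le O_P(1)\|x\|_J$, and \eqref{upper} bounds $\ip x\e_J$.
\end{proof}

The distance from the roots to $1$ enters only through the following deterministic bound.

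\begin{lemma}\label{sums}
For arbitrary roots, $f\in\F$ and $x=f*\e$,
\[
N_0(x)\le C_d\sqrt{\tau_n}\,\big(\|x\|+\|f\|_{[1,n/2]}N_0(\e)\big).
\]
\end{lemma}

\begin{proof}
If $d\tau_n>n/2$, use $N_0(x)\le\sqrt n\|x\|$. Otherwise $t=\lfloor\tau_n\rfloor\ge1/|1-\rho_i|$ for each $i$. There is then $t_i\in[1,t]$ with $|1-\rho_i^{t_i}|\ge1/2$. Indeed, if not, $\operatorname{Re}\rho_i^k>1/2$ for $0\le k\le t$, so $|1-\rho_i^t|=|1-\rho_i||\sum_{k<t}\rho_i^k|\ge1/2$, a contradiction. Put
\[
\pi(z)=\prod_{i=1}^d\frac{z^{t_i}-\rho_i^{t_i}}{1-\rho_i^{t_i}}=\sum_{k=0}^m\pi_kz^k .
\]
Then $m\le d\tau_n\le n/2$, $\sum\pi_k=1$ and $\sum|\pi_k|\le5^d$. Since $\prod(z-\rho_i)$ divides $\pi$, the numbers $h_j=\sum_k\pi_kf_{j+k}$ vanish unless $-m<j\le0$. Also $\sum|h_j|\le5^d\sqrt m\|f\|_{[1,m]}$. For an interval $J\subset[1,n-m]$,
\[
\Big|\sum_k\pi_kx(J+k)\Big|=\Big|\sum_jh_j\e(J-j)\Big|\le5^d\sqrt m\|f\|_{[1,m]}N_0(\e),
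\]
while $|x(J+k)-x(J)|\le2\sqrt m\|x\|$ for $k\le m$. This bounds $|x(J)|$. The last $m$ coordinates contribute at most $\sqrt m\|x\|$ to any other interval.
\end{proof}

\subsection{Arbitrary roots}

The time reversal used below for explosive roots is classical when the coefficients are fixed; see \cite{And,LW}.

\begin{lemma}\label{allroots}
For any sequence $(\phi_n)$, on the event $\{\e_1\ne0\}$ and uniformly in $f\in\F$, the vector $x=f*\e$ satisfies
\begin{equation}\label{goal}
\sqrt n\|f\|_{[1,n/2]}+|\ip x\e|\le O_P(1)\|x\| .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove \eqref{goal} along a further subsequence of any given subsequence. We may thus assume that each $n(|\rho_i|-1)$ either is bounded above or tends to $+\infty$. Roots of the first kind form a class $G_0$, to which we give the scale $\delta=1/n$. For the others put $w_i=1/\rho_i$ and $\delta_i=1-|w_i|$, so that $n\delta_i\to\infty$. We may assume that all $w_i$ converge and that all ratios $\delta_i/\delta_j$ converge in $[0,\infty]$. Group these roots into classes with comparable $\delta_i$, and give each class the scale $\delta=\min\delta_i$.

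For large $n$, roots of equal modulus lie in the same class. So $\F=\bigoplus_G\F_G$, where $\F_G$ is the real kernel of $\prod_{i\in G}(S-\rho_i)$. We show that \eqref{goal} holds on each $\F_G$, and that for deterministic sets $K\subset[0,n-1]$, uniformly on $\F_G$,
\begin{equation}\label{local}
\sum_{k\in K}x_{n-k}^2\le O_P(1)\,\delta\sum_{k\in K}e^{-2c\delta k}\,\|x\|^2 .
\end{equation}
For $G_0$ both claims follow from Lemmas~\ref{regular} and \ref{lower} and from \eqref{basis}.

\medskip\noindent\textsl{An explosive class.}
Let $G$ have $q$ elements. Let $E$ be the real kernel of $\prod_{i\in G}(S-w_i)$ in the space of sequences $(v_k)_{k\ge0}$, equipped with the $\ell^2$ norm $|\cdot|$. The relation $f_j=v_{n-1-j}$, $1\le j<n$, identifies $\F_G$ with $E$. The restriction $M$ of $S$ to $E$ is a contraction with eigenvalues $w_i$. From $\prod_i(M^t-w_i^t)=0$ we get $\|M^{qt}\|\le(1+e^{-\delta t})^q-1$, which is at most $1/2$ for $t=\lceil C/\delta\rceil$. Therefore
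\[
\|M^k\|\le2e^{-c\delta k},\qquad k\ge0 .
\]
We have $x_{n-k}=\sum_{i=1}^{n-k-1}\e_iv_{k+i-1}$, so $\E x_{n-k}^2\le|M^kv|^2$.

Put $\zeta(w)=\sum_{i\ge1}\e_iw^{i-1}$, which is almost surely analytic in the unit disc, and $Z=\zeta(M)$. Then $(x_{n-k})_{k\ge0}=Zv-Rv$ with $\E(Rv)_k^2=|M^{\max(k,n-1)}v|^2$, and $\E|Zv|^2=\sum_k|M^kv|^2$. By \eqref{basis},
\[
\sqrt\delta\,\|Z\|=O_P(1),\qquad\sqrt\delta\,\|R\|=O_P\big(\sqrt{n\delta}\,e^{-cn\delta}\big)=o_P(1).
\]

Next, each factor of $\det(\sqrt\delta Z)=\prod_{i\in G}\sqrt\delta\,\zeta(w_i)$ is bounded away from zero in probability on $\{\e_1\ne0\}$. If $\delta\to0$, apply Lemma~\ref{ball} in $\mathbb C=\R^2$ to the first $\lceil1/\delta\rceil$ terms, conditionally on the others. There $\sum|F_k|^2\ge c$ and $\sum|F_k|^4\le2\delta$. Otherwise $w_i\to w$ with $|w|<1$, and $\zeta(w_i)\to\zeta(w)$ almost surely. If $w=0$, the limit is $\e_1$. If $w\ne0$, we use L\'evy's theorem \cite{Levy}: a convergent series of independent variables has no atom when the product of the largest atom masses of its terms is zero. It applies to $\operatorname{Re}\zeta(w)$, since $\operatorname{Re}w^k\ne0$ for infinitely many $k$. So $\zeta(w)\ne0$ almost surely.

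It follows that $\|(\sqrt\delta Z)^{-1}\|=O_P(1)$, and hence
\[
|v|\le O_P(1)\sqrt\delta\,\|x\| .
\]
Together with \eqref{basis}, this gives \eqref{local}. It also gives \eqref{goal}, because $\E\ip x\e^2=\E\|x\|^2\le C|v|^2/\delta$ and $\|f\|_{[1,n/2]}\le Ce^{-cn\delta/2}|v|$.

\medskip\noindent\textsl{Combining the classes.}
Let $x,x'$ come from distinct classes, with scales satisfying $\delta'/\delta\to0$, and put $k_0=(\delta\delta')^{-1/2}$. By \eqref{local},
\[
\sum_{k\ge k_0}x_{n-k}^2\le o_P(1)\|x\|^2,\qquad\sum_{k<k_0}(x'_{n-k})^2\le o_P(1)\|x'\|^2 .
\]
Thus $|\ip x{x'}|\le o_P(1)\|x\|\|x'\|$ uniformly. So each component of a general $x=f*\e$ has norm at most $O_P(1)\|x\|$, and \eqref{goal} follows by summation.
\end{proof}

\subsection{End of the proof}

Under $H_0$, the vector $x=\e-\wh\e=\wh f*\e$ satisfies $\|x\|^2=\ip x\e$. On $\{\e_1\ne0\}$, Lemma~\ref{allroots} gives $\|x\|=O_P(1)$ and $\|\wh f\|_{[1,n/2]}=O_P(n^{-1/2})$. Kolmogorov's inequality gives $N_0(\e)=O_P(\sqrt n)$, so $N_0(x)=O_P(\sqrt{\tau_n})$ by Lemma~\ref{sums}.

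Now fix $i$ and consider the event that $\e_i$ is the first nonzero innovation. On it, $x$ consists of $i-1$ zeros followed by the corresponding vector for the sample $\e_i,\dots,\e_n$. The same bounds on $\|x\|$ and $N_0(x)$ therefore hold there. These events do not depend on $n$ and their probabilities sum to one, so the bounds hold without restriction. Lemma~\ref{key} now follows from \eqref{elem}. \qed

\section{Proof of Theorem \ref{thB} b)}

If $\gamma_n\not\to\infty$, pass to a subsequence along which $n(1-\phi_n)\to\gamma\in(0,\infty)$. In this appendix $T=T_{\al,\infty}$ and $\|\cdot\|$ is the norm of $L^2[0,1]$. Let $U$ be the Ornstein--Uhlenbeck process defined by $U+\gamma V=W$, where $V_t=\int_0^tU$. Jointly with the invariance principle, $n^{-1/2}y_{n,\lfloor nt\rfloor}$ converges in distribution to $U$ for the uniform norm \cite{Ph}. By \eqref{ident}, $n(1-\wh\phi_n)$ converges jointly to $(1-U_1^2)/(2\|U\|^2)$. Since $\wh\e_k=\e_k+(\phi_n-\wh\phi_n)y_{n,k-1}$, we get (compare \cite{M})
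\[
n^{\al-1/2}\wh T_{\al,n}\dcon X:=T\Big(U+\frac{1-U_1^2}{2\|U\|^2}V\Big).
\]
We must show that $X$ and $T(W)$ have different laws. Let $v=\max_{0<h<1}h^{-\al}\sqrt{h(1-h)}\ge1/2$. A single window shows that $\PP(T(W)>vx)\ge\PP(|W_1|>x)$. Call a family of events $B_x$ \emph{negligible} if $\limsup_{x\to\infty}x^{-2}\log\PP(B_x)<-1/2$. It suffices to prove that $\{X>vx\}$ is negligible. For absolutely continuous $w$,
\begin{equation}\label{CS}
T(w)=\sup_K|K|^{-\al}\big|\ip{\dot w}{\ind_K-|K|}\big|\le v\|\dot w\|,
\end{equation}
where $K$ runs over subintervals of $[0,1]$. We shall choose $\theta\in(0,1/2)$ small, and then $\eta\in(0,\theta/4)$ small.

\medskip\noindent\textsl{The part where $\|U\|_{(\al)}\ge\eta x$.}
For $w\in\mathrm H^o_\al$ let $z$ solve $z+\gamma\int_0^\cdot z=w$. The map $w\mapsto z$ is continuous. On the event considered, $(W/x,x^{-2})$ lies in the closed set
\[
\mathcal C=\Big\{(w,t):\|z\|_{(\al)}\ge\eta,\ T\Big(z+\frac{t-z_1^2}{2\|z\|^2}\int_0^\cdot z\Big)\ge v\Big\}.
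\]
By Schilder's theorem in H\"older norm \cite{BBK}, $W/x$ satisfies the large deviation principle with speed $x^2$ and good rate function $\|\dot w\|^2/2$. So our event has exponential rate at least $\inf\{\|\dot w\|^2/2:(w,0)\in\mathcal C\}$, and this infimum is attained if it is finite. When $t=0$, the argument of $T$ has derivative $\dot z-\ip{\dot z}zz/\|z\|^2$, whose norm is at most $\|\dot z\|$. Thus $\|\dot z\|\ge1$ by \eqref{CS}, and
\[
\|\dot w\|^2=\|\dot z\|^2+\gamma z_1^2+\gamma^2\|z\|^2>1 .
\]
This part is negligible.

\medskip\noindent\textsl{The part where $\|U\|_{(\al)}<\eta x$.}
The law of $U$ has density $\exp(\gamma(1-U_1^2)/2-\gamma^2\|U\|^2/2)\le e^{\gamma/2}$ with respect to Wiener measure. We may therefore assume that $U$ is a Brownian motion. Put
\[
Y=\frac{|1-U_1^2|}{2\|U\|}=\frac{|\int_0^1U\,dU|}{\|U\|},\qquad Q=\frac{T(V)}{v\|U\|}\le1 .
\]
Since $T(U)<2\eta x$, the inequality $X>vx$ implies $YQ>(1-4\eta)x\ge x/2$. We use the classical bound
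\begin{equation}\label{smallBM}
\PP\Big(\min_{b\in\R}\int_K(U_t-b)^2dt\le r\Big)\le Ce^{-c/r}\qquad\text{for }|K|=1/3 .
\end{equation}
It follows by scaling and Markov's inequality from the identity $\E\exp(-\mu^2\|W-\int_0^1W\|^2/2)=(\mu/\sinh\mu)^{1/2}$.

First, $\PP(Y>x)\le e^{-x^2/2+o(x^2)}$. Indeed, $\|U\|\in[x^{-2},x^2]$ outside an event of probability $Ce^{-cx^4}$. For any $b>1$, this range is covered by $O(\log x)$ intervals $[r,br]$. On each of them the exponential martingale inequality gives $\PP(Y>x,\ r\le\|U\|\le br)\le2e^{-x^2/2b^2}$. As $4\eta<\theta$, the part where $Q\le1-\theta$ is negligible.

Suppose now that $Q>1-\theta$. Choose $K$ with $|K|^{-\al}|\ip U{\ind_K-|K|}|>(1-\theta)v\|U\|$, and let $g$ be the orthogonal projection of $U$ on $\ind_K-|K|$. Then $\|g\|>(1-\theta)\|U\|$ and $|K|^{1/2-\al}\sqrt{1-|K|}\ge v/2$. So $|K|$ stays away from $0$ and $1$. Using also $Y>x/2$, we have
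\[
\|U-g\|^2\le2\theta\|U\|^2,\qquad\sup|g|\le C_\al\|U\|,\qquad\|U\|<\max(1,U_1^2)/x .
\]

If $|U_1|\le1$, then $\|U-g\|^2\le2\theta/x^2$. As $g$ is constant on one of the three thirds of $[0,1]$, this has probability at most $Ce^{-cx^2/\theta}$ by \eqref{smallBM}.

If $|U_1|>1$, then $\sup|g|\le C_\al\eta|U_1|\le|U_1|/4$ for small $\eta$, and $\|U-g\|^2<2\theta U_1^4/x^2$. Hence $|U_t|\le|U_1|/2$ for some $t$ with $1-t\le32\theta U_1^2/x^2$. With $j=\lfloor|U_1|\rfloor\in[1,x]$, the Brownian motion $U_1-U_{1-\cdot}$ therefore reaches $\pm j/2$ by time $128\theta j^2/x^2$. A union bound over $j$ gives probability at most $2xe^{-x^2/(1024\theta)}$.

For small $\theta$ both events are negligible. \qed

\section{Proofs of the consistency lemmas}

\subsection{Proof of Lemma \ref{L1}}

The vectors $g_f-c\ind$ lie in a deterministic space of dimension at most $d+2$. So a) follows from Lemmas~\ref{regular} and \ref{lower}. For b), write $r=r_f$, $g=g_f$, $\mu=\bar r$ and $T=T_{\al,n}(r)$. All bounds below are uniform in $f$.

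\medskip\noindent\textsl{Removing the noise.}
Let $m\le n/2$ be deterministic. For $k>n/2$ we have $|r^{[m]}_k-m\mu|\le m^\al T$. Also
\[
r^{[m]}-m\mu\ind=(g^{[m]}-m\mu\ind)-f^{[m]}*\e ,
\]
and the term in parentheses lies in a deterministic space of dimension at most $d+2$. Lemmas~\ref{regular} and \ref{lower}, applied on $(n/2,n]$, give $\|f^{[m]}\|\le O_P(1)m^\al T$. For a deterministic interval $J=(k-m,k]$, inequality \eqref{basis} gives $|(f*\e)(J)|=|(f^{[m]}*\e)_k|\le O_P(1)\|f^{[m]}\|$. Therefore
\begin{equation}\label{window}
|g(J)-m\mu|\le O_P(1)m^\al T\qquad\text{for deterministic }J\text{ with }|J|=m\le n/2 .
\end{equation}

\medskip\noindent\textsl{Removing the centering.}
We claim that
\begin{equation}\label{mean}
|\mu|\le O_P(1)\ls^{\al-1}T .
\end{equation}
Take $m=\max(1,\lfloor\ls/(d+1)\rfloor)$, which is comparable to $\ls$. If $k^*\ge m$, then $g([1,m])=0$, and \eqref{window} gives the claim.

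If $k^*<m$, then \eqref{epi} forces $(d+1)m\le\ls$ and $k^*+\ls+m\le2\ls\le n$. Put $G_t=a_n(1-f_1-\dots-f_{t-1})$ for $t\ge1$, so that $g_{k^*+t}=G_t-G_{t-\ls}$. For $t\ge0$ let
\[
\Gamma_t=G_{t+1}+\dots+G_{t+m}-m\mu,\qquad K_t=(k^*+t,k^*+t+m].
\]
For $0\le t\le\ls-m$ we have $\Gamma_t=g(K_t)-m\mu$. By \eqref{window}, $|\Gamma_t|\le O_P(1)m^\al T$ for $t=0$ and for $t=\ls-im$, $1\le i\le d+1$. The sequence $\Gamma$ is annihilated by $(S-1)\prod_i(S-\rho_i)$, so \eqref{extra} gives the same bound for $\Gamma_{\ls}$. Since $g(K_{\ls})=\Gamma_{\ls}-\Gamma_0$, applying \eqref{window} to $K_{\ls}$ proves \eqref{mean}.

\medskip\noindent\textsl{Conclusion.}
By \eqref{mean}, $|r(\I)|\le\ls^\al T+\ls|\mu|\le O_P(1)\ls^\al T$. Now let $m\le\ls$ be any deterministic length and $J=(k^*,k^*+m]$. By \eqref{window} and \eqref{mean}, $|g(J)|\le O_P(1)m^\al T$. On the other hand, for $1\le t\le m$,
\[
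g_{k^*+t}/a_n=1-f_1-\dots-f_{t-1}\ge1-\sqrt{m-1}\,\|f\| .
\]
This proves \eqref{onset}. \qed

\subsection{Proof of Lemma \ref{L2}}

We work in the complexification of $\F$. By \eqref{extra} with $t=\lfloor n/d\rfloor$, we have $\|f\|_{[1,kn]}\le C^k\|f\|$ for $k\ge1$. So for a large constant $L$ and $\vartheta=e^{-L/n}$, the numbers $\omega_i=\vartheta\rho_i$ lie in the open unit disc and $\sum_{j\ge1}\vartheta^{2j}|f_j|^2\le C\|f\|^2$. The Takenaka--Malmquist functions (see \cite{Walsh}), multiplied by $z$,
\[
E_i(z)=z\,\frac{\sqrt{1-|\omega_i|^2}}{1-\omega_iz}\prod_{j<i}\frac{z-\bar\omega_j}{1-\omega_jz},\qquad1\le i\le d,
\]
have orthonormal coefficient sequences. The coefficient sequences $e_i$ of $E_i(z/\vartheta)$ thus form a basis of the complexified $\F$, and $f=\sum c_ie_i$ satisfies $\sum|c_i|^2\le C\|f\|^2$. The coefficients of each factor in the product have $\ell^1$ norm $1+2|\omega_j|\le3$. With $\kappa_i=\sqrt{1-|\omega_i|}$, it follows that
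\[
|e_i|_1\le C/\kappa_i,\qquad|e_i|_\infty\le C\kappa_i .
\]

For deterministic coefficients $|q_{kl}|\le1$, separate the diagonal terms in $\e$, the off-diagonal ones, and the terms involving $s$. As $|s|_1=O(\sqrt n)$, this gives
\[
\E\Big|\sum_{k,l\le n}q_{kl}u_ku_l\Big|\le n+2n+2\sqrt n\,|s|_1+|s|_1^2\le Cn .
\]
The quadratic forms $\ip{e_j*u}{e_i*u}$ and $\ip u{e_i*u}$ have coefficients bounded by $|e_j|_1|e_i|_\infty$ and $|e_i|_\infty$ respectively. Hence
\[
B_{ij}:=n^{-1}\ip{e_j*u}{e_i*u}=O_P(\kappa_i/\kappa_j),\qquad h_i:=n^{-1}\ip u{e_i*u}=O_P(\kappa_i).
\]

Apply Lemma~\ref{lower} with $D=\{f*s:f\in\F\}$ to real and imaginary parts. It gives $\sum|c_i|^2\le O_P(1)\|f*u\|^2/n$, so $1/\det B=O_P(1)$. The matrix $B'=(\kappa_i^{-1}B_{ij}\kappa_j)$ has the same determinant and entries $O_P(1)$, so its inverse is $O_P(1)$. The normal equations for $\wh f=\sum c_je_j$ read $\sum_jB'_{ij}\,c_j/\kappa_j=h_i/\kappa_i$. Thus $c_j=O_P(\kappa_j)$ and $|\wh f|_1\le\sum_j|c_j||e_j|_1=O_P(1)$. \qed

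\end{document}
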